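\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsthm,amsmath,natbib}
\allowdisplaybreaks
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\Var{\operatorname{Var}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cW{\mathcal{W}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Clustering dynamics in normalised generalised gamma samplers with a rarely refreshed latent variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
The P\'olya urn of a normalised generalised gamma prior is usually simulated conditionally on a latent variable, which is refreshed from time to time. We ask how often this must be done for the number of clusters to evolve as in the Moran model driven by the exact urn. With $n$ individuals, index $\alpha$ and one refresh every $m_n$ replacements, the two models have the same scaling limit if and only if $m_n=o(n^{2-\alpha})$. For much longer intervals the number of clusters converges, on a slower clock, to an explicit stationary one-dimensional diffusion. The critical window yields a new one-parameter family of infinite-dimensional diffusions. These share their stationary law and their Wright--Fisher covariance, but their diversity processes are all different and none is Markov.
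\end{minipage}
\end{center}

\section{Introduction}

Computation in a Bayesian nonparametric mixture is largely a matter of moving the partition of the observations into clusters. The standard device is a Gibbs sampler which removes one observation at a time and reallocates it by means of the P\'olya urn of the prior. Its progress is commonly monitored through the number of clusters $K_n$. Under the normalised generalised gamma priors of \cite{LMP07}, $K_n/n^\alpha$ converges to a random variable $S$, called the diversity.

The urn weights of these priors are ratios of alternating sums of incomplete gamma functions, and are awkward to use. Following \cite{JLP09}, one conditions instead on a latent variable, given which the weights are elementary, and includes that variable among those to be updated. See \cite{FT13}, and \cite{LFT17} for an extension. General comparison results say that integrating a variable out improves a Gibbs sampler \citep{L94}, but they do not say by how much.

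\cite{RS16} read the sampler based on the exact urn as a population model of Moran type, and studied the dynamics of $K_n$. After replacing the number of singletons by $\alpha K_n$ they obtained a Markov chain, whose limit on the time scale $n^{1+\alpha}$ is the nonstationary diffusion
\begin{equation}\label{RS}
\d S(t)=\beta S(t)^{-1/\alpha}\,\d t+\sqrt{2\alpha S(t)}\,\d B(t).
\end{equation}
They then perturbed the diffusion coefficient in order to restore stationarity.

In this paper we put the latent variable back into their population model, and ask how often it has to be refreshed. We follow the actual number of clusters, with no Markov approximation. If a refresh occurs on average once every $m_n$ replacements, there are three regimes.
\begin{itemize}
\item If $m_n\ll n^{2-\alpha}$, the rescaled number of clusters and the cluster frequencies evolve on the time scale $n^2$, with the same limit as under the exact urn.
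\item If $m_n\sim n^{2-\alpha}/\rho$, the time scale is still $n^2$, but the limit is a different diffusion for every $\rho$. The diversity decorrelates strictly more slowly than under the exact urn.
\item If $m_n\gg n^{2-\alpha}$, the number of clusters evolves on the time scale $n^\alpha m_n$ and its limit is a stationary one-dimensional diffusion. Up to constants, this is \eqref{RS} with one additional drift term.
\end{itemize}
Hence the customary choice of one refresh per sweep, $m_n=n$, loses nothing in the limit, and neither does one refresh every $o(n^{1-\alpha})$ sweeps. The exponent can be guessed by noting that a refresh moves the latent variable by a relative amount $n^{-\alpha/2}$, so that about $n^\alpha$ refreshes must fit into $n^2$ replacements. The difficulty is that, given the latent variable, the frequencies feel a drift of order $n^{\alpha/2}$, so the generators diverge on the usual test functions. We work with Dirichlet forms instead. As in \cite{RS16}, the dynamics are those of the prior. We start them in equilibrium, and make no claim about worst-case mixing times or about the effect of a likelihood.

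Scaling limits of the frequencies were obtained for the Pitman--Yor urn by \cite{P09} and \cite{RW09}, and for the marginal sampler of finite mixtures by \cite{AMZ25}. The Dirichlet form of the Pitman--Yor limit was studied by \cite{FS10}, and the continuity of its diversity was proved by \cite{FRSW22} and \cite{FPRW23}. \cite{FS26} construct other reversible dynamics for the same law, with different diffusion coefficients, and examine the role of the diversity. Markov approximations in the spirit of \eqref{RS} appear in \cite{RWF13} and \cite{R14}. We know of no earlier scaling limit for the sampler with the latent variable. Our main tools are the convergence theory of \cite{M94}, the differential calculus on Poisson space of \cite{AKR98} and the forward--backward decomposition of \cite{LZ88}.

\section{Preliminaries on the prior and its latent variable}

Fix $\alpha\in(0,1)$ and $\beta>0$. Let $J=(J_i)_{i\ge1}$ be the ranked points of a Poisson process on $(0,\infty)$ with intensity
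\[
\nu(\d y)=\frac{\alpha\beta}{\Gamma(1-\alpha)}\,y^{-1-\alpha}e^{-y}\,\d y,
\]
and set
\[
T=\sum_iJ_i,\qquad x_i=J_i/T,\qquad S=\beta T^{-\alpha}.
\]
Then $x=(x_i)$ are the weights of the $\mathrm{GG}(\beta,\alpha)$ prior. Since $\E e^{-uT}=\exp\{\beta-\beta(1+u)^\alpha\}$ for $u\ge-1$, the variable $T$ has finite moments of all positive and negative orders. The density of $S$ is
\[
g(s)=\exp\{\beta-(\beta/s)^{1/\alpha}\}\,g_0(s),
\]
where $g_0$ is the Mittag-Leffler density of index $\alpha$, which is smooth and positive. See \cite{P03} and \cite{LMP07}.

Given $J$, let $I,I_1,I_2,\ldots$ be independent indices with law $x$. Denote by $\Pi_n$ the partition of $\{1,\ldots,n\}$ generated by the ties among $I_1,\ldots,I_n$, by $K_n$ its number of clusters, and by $\hat x^{(n)}$ the empirical distribution of $I_1,\ldots,I_n$. Let $\gamma_n$ be a $\mathrm{Gamma}(n,1)$ variable independent of all the above. The latent variable is $U_n=\gamma_n/T$, and we also use
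\[
\hat T_n=n/U_n,\qquad \Lambda_n=\beta(1+U_n)^\alpha .
\]
All these variables live on one probability space $\Omega$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, dropping $p$ when it equals $2$, and $C$ for constants that do not depend on $n$.

For a partition with cluster sizes $n_1,\ldots,n_k$, the joint density of $(\Pi_n,\log U_n)$ at $U_n=u$ is \citep{JLP09}
\begin{equation}\label{joint}
\frac{u^n}{\Gamma(n)}\,e^{\beta-\beta(1+u)^\alpha}(\alpha\beta)^k(1+u)^{\alpha k-n}\prod_{l=1}^k(1-\alpha)_{n_l-1}.
\end{equation}
Let a dot denote differentiation with respect to $\log u$, and let $\xi_n$ be the derivative of the logarithm of \eqref{joint}. Differentiating first the conditional density of $\log U_n$ given $J$, and then \eqref{joint} itself, we find
\begin{equation}\label{score}
\xi_n=\E[n-\gamma_n\mid \Pi_n,U_n]=n-\frac{U_n}{1+U_n}(n-\alpha K_n+\alpha\Lambda_n).
\end{equation}
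Moreover
\begin{equation}\label{kappa}
\kappa_n:=-\dot\xi_n=\frac{U_n}{(1+U_n)^2}(n-\alpha K_n+\alpha\Lambda_n)+\frac{U_n^2}{(1+U_n)^2}\,\alpha^2\Lambda_n>0,
\end{equation}
which is the log-concavity noted by \cite{FT13}. For functions $h(\Pi_n,U_n)$ that are smooth in $U_n$, with $h$ and $\dot h$ of polynomial growth, integration by parts gives
\begin{equation}\label{stein}
\E[\xi_nh]=-\E[\dot h].
\end{equation}

\begin{lemma}\label{moments}
For every $p<\infty$, we have $\kappa_n/n^\alpha\to\alpha^2S$ in $L^p$ and, for large $n$,
\[
\|\xi_n\|_p+\|K_n-\Lambda_n\|_p+\|K_n-n^\alpha S\|_p\le Cn^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
From $\Lambda_n/n^\alpha=S\{(T+\gamma_n)/n\}^\alpha$ we get $\|\Lambda_n/n^\alpha-S\|_p\le Cn^{-1/2}$. Also $\hat T_n=Tn/\gamma_n$ is eventually bounded in every $L^p$. The first term of \eqref{kappa} is at most $\hat T_n(1+\Lambda_n/n)$, and the first assertion follows. For even $p$, \eqref{stein} gives $\E\xi_n^p=(p-1)\E[\xi_n^{p-2}\kappa_n]$, so that $\|\xi_n\|_p^2\le(p-1)\|\kappa_n\|_{p/2}$ by H\"older's inequality. Finally, \eqref{score} can be written as $\alpha(K_n-\Lambda_n)=(1+\hat T_n/n)\xi_n-\hat T_n$.
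\end{proof}

In particular $S=\lim n^{-\alpha}\E[K_n\mid J]$ is almost surely a function of $x$. Thus $x$ and $J$ generate the same $\sigma$-field up to null sets, and both are determined by $(\Pi_n)_{n\ge1}$.

We will also use the following consequence of Theorem 12 in \cite{GP06}. Call an exchangeable partition of $\mathbb N$ of Gibbs type with index $\alpha$ if its probabilities have the form $V_{n,k}\prod_l(1-\alpha)_{n_l-1}$. For all such partitions with diversity in $(0,\infty)$, the conditional law of the ranked frequencies given the diversity is the same.

\section{A population model with refreshes and its group dynamics}

Consider the Markov process which starts from the law of $(\Pi_n,U_n)$ and evolves through two kinds of update.
\begin{itemize}
\item \emph{Replacements}, at rate $1$. A uniformly chosen individual is removed. Its substitute joins a remaining cluster of size $j$ with weight $j-\alpha$, or opens a new cluster with weight $\alpha\Lambda_n$.
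\item \emph{Refreshes}, at rate $1/m_n$, where $m_n\ge1$. The variable $U_n$ is drawn anew from its conditional law given $\Pi_n$.
\end{itemize}
By \eqref{joint} both are Gibbs updates, so the process is stationary and reversible. We call it the \emph{augmented model}. The \emph{collapsed model} is that of \cite{RS16}, run at rate $1$: there is no latent variable, and the substitute is drawn from its conditional law given the rest of the partition. In either model, $K_n(t)$ and $x_n(t)$ denote the number of clusters and their ranked relative sizes at time $t$.

Let $H_n\subset L^2(\Omega)$ consist of the functions of $U_n$ and of the unordered cluster sizes of $\Pi_n$, and let $H_n^\circ$ consist of those which do not involve $U_n$. Define
\[
\cM_n(f)=n^2\,\E\Var(f\mid\Pi_{n-1},U_n),\qquad
\cR_n(f)=n^\alpha\,\E\Var(f\mid\Pi_n),\qquad \rho_n=\frac{n^{2-\alpha}}{m_n}.
\]
The augmented model has Dirichlet form $\cM_n+\rho_n\cR_n$ on $H_n$ when sped up by $n^2$, and $\cM_n/\rho_n+\cR_n$ when sped up by $n^\alpha m_n$. The collapsed model sped up by $n^2$ has Dirichlet form $\cM_n^\circ(f)=n^2\E\Var(f\mid\Pi_{n-1})$ on $H_n^\circ$. Note that
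\begin{equation}\label{compare}
\cM_n(f)\le\cM_n^\circ(f),\qquad \cR_n(f)=0,\qquad f\in H_n^\circ .
\end{equation}
We first construct the limiting forms, and then prove convergence.

Let $\cC$ be the algebra of random variables $F=F(T,x)$ with
\[
F(t,x)=\Phi\Big(t,\sum_ix_i\varphi_1(t,x_i),\ldots,\sum_ix_i\varphi_d(t,x_i)\Big),
\]
where $\Phi$ is smooth on $(0,\infty)\times\mathbb R^d$, the $\varphi_j$ are smooth on $(0,\infty)\times[0,1]$, and their derivatives in $t$ vanish for $t$ outside a compact subset of $(0,\infty)$. Let $\cC_c$ consist of those $F$ which themselves vanish for $t$ outside such a set. The class $\cC$ contains the algebra $\mathcal P$ of polynomials in the power sums $\sum_ix_i^j$, $j\ge2$. For $F\in\cC$ put
\[
D_iF=T\frac{\partial F}{\partial J_i}=T\partial_tF+\partial_{x_i}F-\sum_lx_l\partial_{x_l}F .
\]
We regard $DF=D_IF$ as a random variable, and use a bar for conditional expectation given $J$. Thus $\bar DF=T\partial_tF$. The limits of $\cM_n$ and $\cR_n$ will be
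\begin{equation}\label{forms}
\cM(F)=\E\big[(DF-\bar DF)^2\big],\qquad
\cR(F)=\E\Big[\frac{(\bar DF)^2}{\alpha^2S}\Big].
\end{equation}
On $\cC$, the first is the Wright--Fisher form $\E\sum_{i,l}x_i(\delta_{il}-x_l)\partial_{x_i}F\partial_{x_l}F$. The second is $\E[S(\partial_sF)^2]$ in the coordinate $s=\beta t^{-\alpha}$.

A \emph{test field} is a finite sum of families $V_i=G\,v(J_i)$, with $G\in\cC_c$ and $v\in C_c^\infty(0,\infty)$. We write $V=V_I$, and note that $\bar V\in\cC_c$. The Mecke formula and an integration by parts against $y\,\nu(\d y)$ give, for $F\in\cC$,
\begin{equation}\label{ibp}
\E[DF\,V]=\E[F\,\delta V],\qquad
\delta V=\sum_i\Big\{(\alpha+J_i)V_i-J_i\frac{\partial V_i}{\partial J_i}\Big\}.
\end{equation}
Both $V$ and $\delta V$ are bounded. Let $\cW$ be the set of $F\in L^2(\sigma(J))$ for which there is an integrable, $\sigma(J,I)$-measurable variable $DF$ that satisfies \eqref{ibp} for all test fields and makes both forms in \eqref{forms} finite. Such a variable is unique, by the monotone class theorem. Since
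\begin{equation}\label{L1}
\E|DF|\le\cM(F)^{1/2}+\alpha(\E S)^{1/2}\cR(F)^{1/2},
\end{equation}
$\cW$ is a Hilbert space with squared norm $\|F\|^2+\cM(F)+\cR(F)$. We obtain closed forms by setting
\begin{equation}\label{limitforms}
\begin{aligned}
\cE_\rho&=\cM+\rho\cR&&\text{on }\cW,\quad 0<\rho<\infty,\\
\cE_\infty&=\cM&&\text{on }\cW_\infty=\{F\in\cW:\cR(F)=0\},\\
\cE_0&=\cR&&\text{on }\cW_0=\{F\in\cW:\cM(F)=0\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{domain}
{\rm(a)} $\cC_c$ is dense in $\cW$, and the bounded elements of $\cW_\infty$ are dense in $\cW_\infty$.

{\rm(b)} An element $F$ of $\cW$ belongs to $\cW_0$ if and only if it has the form $\phi(T)$, and then $DF=T\phi'(T)$. The elements with $\phi\in C_c^\infty(0,\infty)$ are dense in $\cW_0$.
\end{proposition}

\begin{proof}
(a) We use the second quantisation argument of \cite{AKR98}. The operator $\ell\phi(y)=y\phi''(y)-(\alpha+y)\phi'(y)$ on $C_c^\infty(0,\infty)$ is symmetric in $L^2(\nu)$. The solutions $1$ and $\int_1^yz^\alpha e^z\d z$ of $\ell\phi=0$ fail to be square integrable at $0$ and at $\infty$ respectively. By Weyl's criterion, $\ell$ is essentially self-adjoint.

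Put $e(\phi)=e^{-\nu(\phi)}\prod_i(1+\phi(J_i))$, and let $\mathcal F$ be the span of the Taylor coefficients of $z\mapsto e(z\phi)$, for $\phi\in C_c^\infty(0,\infty)$. Up to factorials, these are the multiple Wiener--It\^o integrals of $\phi^{\otimes k}$, and they are polynomials in the sums $\sum_i\phi(J_i)^r$. Let $\cL$ be the sum over $i$ of $\ell$ acting on $J_i$. Since $\nu(\ell\phi)=0$, we have $\cL e(\phi)=\frac{\d}{\d z}e(\phi+z\ell\phi)|_{z=0}$. Under the chaos decomposition, $\cL$ is therefore the second quantisation of $\ell$, and so it is essentially self-adjoint on $\mathcal F$ \citep[Section VIII.10]{RSi80}. As in \eqref{ibp}, $\E[-G\cL G]=\E[(DG)^2/T]$ for $G\in\mathcal F$.

Take $F\in\cW$ and $\chi\in C_c^\infty(0,\infty)$. By \eqref{ibp}, $F'=\chi(T)F$ belongs to $\cW$, with
\begin{equation}\label{product}
DF'=\chi(T)DF+T\chi'(T)F .
\end{equation}
Let $\tilde\chi\in C_c^\infty(0,\infty)$ equal $1$ near the support of $\chi$. For $G\in\mathcal F$, the test field $V_i=\tilde\chi(T)\partial G/\partial J_i$ gives
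\[
|\E[F'\cL G]|=|\E[DF'\,DG/T]|\le C\,\E[-G\cL G]^{1/2}.
\]
This inequality extends to the domain of the self-adjoint closure of $\cL$. Taking for $G$ the spectral truncations of $F'$ shows that $F'$ lies in the form domain of that closure, in which $\mathcal F$ is dense. So there are $G_k\in\mathcal F$ with $G_k\to F'$ in $L^2$ and $DG_k/\sqrt T$ Cauchy in $L^2$. Then $\tilde\chi(T)G_k\in\cC_c$ converges to $F'$ in $\cW$.

Every test field is supported on a compact range of $T$, so this local approximation proves the chain rule $D\psi(F)=\psi'(F)DF$ for $F\in\cW$ and smooth $\psi$ with bounded derivative. By truncation, bounded elements are dense in each of $\cW$, $\cW_\infty$ and $\cW_0$. If $F$ is bounded, take $\chi(t)=\chi_0(k^{-1}\log t)$, where $\chi_0\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. Then $t\chi'(t)=O(1/k)$, and \eqref{product} together with $\E S^{-1}<\infty$ shows that $\chi(T)F\to F$ in $\cW$ as $k\to\infty$. This proves (a).

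(b) Suppose first that $F=\phi(T)\in\cW$. Fix $0<a<b$ and a nonzero, nonnegative $v\in C_c^\infty(0,a)$. With $h$ the density of $T$, the function $\omega(t)=\int yv(y)h(t-y)\nu(\d y)$ is smooth and positive on $[a,b]$. For $\zeta\in C_c^\infty(a,b)$ let $V_i=(\zeta/\omega)(T)v(J_i)$. If $\psi\in C_c^\infty(0,\infty)$, then \eqref{ibp} and the Mecke formula give
\[
\E[\psi(T)\delta V]=\int\psi'\zeta\,\d t=-\int\psi\zeta'\,\d t .
\]
By approximation in $L^2$, the two outer terms also agree for $\psi=\phi$. Hence $|\int\phi\zeta'\d t|=|\E[DF\,V]|\le C(\int\zeta^2\d t)^{1/2}$, and $\phi$ has a locally square integrable derivative. The mollifications of $\chi\phi$ therefore converge in $\cW$. This gives $DF=T\phi'(T)$ and $\cM(F)=0$. With the last paragraph of (a), it also shows that $F$ is a limit of smooth compactly supported functions of $T$.

For the converse we need two posterior identities. Condition on $\Pi_N$, with cluster sizes $n_1,\ldots,n_k$. By the Mecke formula, the jumps $y_1,\ldots,y_k$ attached to the clusters and the collection $J'$ of the other jumps have joint law proportional to
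\[
T^{-N}\prod_{l=1}^ky_l^{n_l-\alpha-1}e^{-y_l}\,\d y_l\;\P(J\in\d J'),\qquad T=\sum_ly_l+\sum_iJ_i'.
\]
Let $x_l^*=y_l/T$, and let $D_l^*F$ be the value of $D_iF$ at the index of the $l$th cluster. Integrating by parts along $y_l\partial_{y_l}$ and along $T^{-1}y_ly_r(\partial_{y_l}-\partial_{y_r})$, we get
\begin{align}
\E[x_l^*D_l^*F\mid\Pi_N]&=\E\big[F\{(N+T)x_l^*-(n_l-\alpha)\}\mid\Pi_N\big],\label{post1}\\
\E[x_l^*x_r^*(D_l^*F-D_r^*F)\mid\Pi_N]&=\E\big[F\{(n_r-\alpha)x_l^*-(n_l-\alpha)x_r^*\}\mid\Pi_N\big].\label{post2}
\end{align}
These hold for $F\in\cC$, and extend to $\cW$ by (a) and \eqref{L1}.

Let now $\cM(F)=0$. Composing with a strictly increasing function, we may assume that $F$ is bounded and positive with mean one. The left side of \eqref{post2} vanishes both for $F$ and for the constant $1$. So the ratio $\E[Fx_l^*\mid\Pi_N]/\E[x_l^*\mid\Pi_N]$ does not depend on $l$. This ratio is the value of $\E[F\mid\Pi_{N+1}]$ when $N+1$ joins the $l$th cluster. Hence $\E[F\mid\Pi_{N+1}]$, which is a symmetric function of the cluster sizes, is unchanged when a unit moves between two clusters without emptying either. It therefore depends only on $K_{N+1}$. This says that under $F\,\d\P$ the partition is again of Gibbs type with index $\alpha$. By the result of \cite{GP06} quoted above, the law of $x$ given $S$ is the same under $F\,\d\P$ as under $\P$, whence $F=\E[F\mid S]$.
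\end{proof}

For $F\in\cC$, define its empirical version $\hat F_n=F(\hat T_n,\hat x^{(n)})\in H_n$. Write $z\varphi_j(t,z)=z\varphi_j(t,0)+\psi_j(t,z)$, so that $|\partial_z\psi_j|\le Cz$. Since $x$ and $\hat x^{(n)}$ both sum to one, the Cauchy--Schwarz inequality gives
\[
|\hat F_n-F|\le C\big(|\log(\gamma_n/n)|+|\hat x^{(n)}-x|_{\ell^2}\big),
\]
and consequently
\begin{equation}\label{plugin}
\|\hat F_n-F\|_4\le Cn^{-1/2}.
\end{equation}
The next result shows that no energy is lost in the limit, separately for the two kinds of update.

\begin{proposition}\label{lower}
Let $f_n\in H_n$ converge weakly to $F$ in $L^2(\Omega)$, possibly along a subsequence, with $\cM_n(f_n)+\cR_n(f_n)$ bounded. Then $F\in\cW$ and
\[
\cM(F)\le\liminf\cM_n(f_n),\qquad\cR(F)\le\liminf\cR_n(f_n).
\]
\end{proposition}

\begin{proof}
Passing to a subsequence, assume that $\cM_n(f_n)\to a^2$ and $\cR_n(f_n)\to b^2$, with $a,b\ge0$. For fixed $n$ both forms are bounded, so by truncating at a high enough level we may assume that each $f_n$ is bounded. Put
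\[
F_n=\E[f_n\mid J],\qquad f_n'=\E[f_n\mid J,\gamma_n,I_1,\ldots,I_{n-1}],\qquad w_n=f_n-\E[f_n\mid\Pi_n].
\]
Then $\|f_n-f_n'\|^2\le\cM_n(f_n)/n^2$ and $\|w_n\|^2=\cR_n(f_n)/n^\alpha$. Given $J$, the variables $I_1,\ldots,I_n,\gamma_n$ are independent, and the Efron--Stein inequality yields
\[
\|f_n-F_n\|^2\le n\|f_n-f_n'\|^2+\|w_n\|^2\to0 .
\]
Thus $F_n\to F$ weakly, and $F$ is a function of $J$.

The variable $F_n$ is a polynomial in the power sums of $x$ whose coefficients are smooth functions of $T$. It agrees with an element of $\cC$ on every compact range of $T$, so it satisfies \eqref{ibp}. Differentiating the conditional law of $(I_1,\ldots,I_n,U_n)$ given $J$, we obtain
\[
D_iF_n-\bar DF_n=n\big(\E[f_n\mid J,I_n=i]-F_n\big),\qquad
\bar DF_n=\E[f_n(n-\gamma_n)\mid J].
\]
Since $\E[f_n'\mid J,I_n]=F_n$, Jensen's inequality gives
\begin{equation}\label{first}
\|DF_n-\bar DF_n\|\le n\|f_n-f_n'\|\le\cM_n(f_n)^{1/2}.
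\end{equation}

The term $\bar DF_n$ will only be controlled weakly. Let $V$ be a test field and $\Psi=\bar V\in\cC_c$. The variable $n-\gamma_n$ is centred and independent of $(J,\Pi_n)$. Using this and then \eqref{score}, we have
\[
\E[\Psi\,\bar DF_n]=\E[w_n(n-\gamma_n)\Psi]
=\E[w_n\xi_n\hat\Psi_n]+\E[w_n(n-\gamma_n)(\Psi-\hat\Psi_n)].
\]
By \eqref{plugin} and $\|n-\gamma_n\|_4\le C\sqrt n$, the last term is $O(\|w_n\|)$, which tends to zero. Next, $\hat\Psi_n$ and its derivative in $\log U_n$ are uniformly bounded. So \eqref{stein} with $h=\xi_n\hat\Psi_n^2$ and Lemma \ref{moments} give
\[
n^{-\alpha}\E[\xi_n^2\hat\Psi_n^2]=n^{-\alpha}\E[\kappa_n\hat\Psi_n^2]+O(n^{-\alpha/2})\to\E[\alpha^2S\Psi^2].
\]
Hence $\limsup|\E[\Psi\bar DF_n]|\le b\|\alpha\sqrt S\,\Psi\|$. Together with \eqref{ibp} and \eqref{first}, this shows that
\[
|\E[F\,\delta V]|\le a\|V-\bar V\|+b\|\alpha\sqrt S\,\bar V\|
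\]
for all test fields. By the Hahn--Banach theorem there are $Z_1\in L^2(\sigma(J,I))$ and $Z_2\in L^2(\sigma(J))$, with $\bar Z_1=0$, $\|Z_1\|\le a$ and $\|Z_2\|\le b$, such that $\E[F\delta V]=\E[(Z_1+\alpha\sqrt SZ_2)V]$. So $DF=Z_1+\alpha\sqrt SZ_2$, $\cM(F)\le a^2$ and $\cR(F)\le b^2$.
\end{proof}

We now show that these bounds are attained. Part (b) below is the reason why rare refreshes can replace exact integration: an observable with no refresh energy in the limit can be approximated, at no extra cost, by functions of the partition alone.

\begin{proposition}\label{upper}
{\rm(a)} If $F\in\cC$, then
\[
\limsup\cM_n(\hat F_n)\le\cM(F),\qquad\limsup\cR_n(\hat F_n)\le\cR(F).
\]
{\rm(b)} If $F\in\cW_\infty$ is bounded and $f_n=\E[F\mid\Pi_n]$, then $f_n\in H_n^\circ$, $f_n\to F$ in $L^2$, and $\limsup\cM_n^\circ(f_n)\le\cM(F)$.
\end{proposition}

\begin{proof}
(a) The variable $F(\hat T_n,\hat x^{(n-1)})$ is a function of $(\Pi_{n-1},U_n)$, so
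\[
\cM_n(\hat F_n)\le n^2\|\hat F_n-F(\hat T_n,\hat x^{(n-1)})\|^2 .
\]
We have $n(\hat x_i^{(n)}-\hat x_i^{(n-1)})=\mathbf 1\{I_n=i\}-\hat x_i^{(n-1)}$. Also $\hat T_n\to T$ and $|\hat x^{(n-1)}-x|_{\ell^1}\to0$ in probability. By Taylor's formula, the difference between $n\{\hat F_n-F(\hat T_n,\hat x^{(n-1)})\}$ and $D_{I_n}F-\bar DF$ is bounded and tends to zero in probability. This proves the first bound.

The inequality of \cite{BL76} states that $\Var h\le\E[(h')^2/\psi'']$ under a density $e^{-\psi}$ on $\mathbb R$ with $\psi''>0$. Applied to $\log U_n$ given $\Pi_n$, it yields
\[
\cR_n(\hat F_n)\le\E\big[\{\hat T_n\partial_tF(\hat T_n,\hat x^{(n)})\}^2\,n^\alpha/\kappa_n\big].
\]
The integrand vanishes unless $\hat T_n$ lies in a fixed compact set, and there $n^\alpha/\kappa_n$ is bounded by \eqref{kappa}. By Lemma \ref{moments}, the right side tends to $\cR(F)$.

(b) Exchangeability gives $f_N\in H_N^\circ$. Put $\Delta_N=F-f_N$ and $v_N=\|\Delta_N\|^2$. By martingale convergence $v_N$ decreases to $0$. Let
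\[
e_N=N^2\|f_{N+1}-f_N\|^2=N^2(v_N-v_{N+1}).
\]
Since $\cM_{N+1}^\circ(f_{N+1})=(1+1/N)^2e_N$, we must show that $\limsup e_N\le\cM(F)$. Define
\[
Z_N=D_{I_{N+1}}F-(N+T)\Delta_N ,
\]
so that
\begin{equation}\label{increment}
N(f_{N+1}-f_N)=\E[D_{I_{N+1}}F-T\Delta_N-Z_N\mid\Pi_{N+1}].
\end{equation}
Here $\|DF\|^2=\cM(F)$ because $\bar DF=0$, and $\|T\Delta_N\|\to0$ by dominated convergence.

Let $A_N$ be the event that $N+1$ opens a new cluster. Applying \eqref{post1} to $F$ minus its conditional mean shows that $\E[Z_N\mid\Pi_{N+1}]$ vanishes off $A_N$. Moreover $\E[Z_N\mid\Pi_N]=-\E[T\Delta_N\mid\Pi_N]$, again because $\bar DF=0$. Applying \eqref{post1} to the constant $1$ gives $N\E[x_l^*\mid\Pi_N]\le n_l-\alpha$, whence $\P(A_N\mid\Pi_N)\ge\alpha K_N/N$. Therefore
\begin{equation}\label{remainder}
\|\E[Z_N\mid\Pi_{N+1}]\|^2=\E\bigg[\frac{\E[T\Delta_N\mid\Pi_N]^2}{\P(A_N\mid\Pi_N)}\bigg]\le\frac N\alpha\,\E[\Delta_N^2Y_N],
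\end{equation}
where $Y_N=\E[T^2\mid\Pi_N]/K_N$.

Each of the following holds outside an event whose probability decays faster than any power of $N$. First, $T\le N^{1/4}$ and $\E[T^2\mid\Pi_N]\le N^{\alpha/6}$, since $T$ has all moments. Second, at least $N^{\alpha/3}$ jumps exceed $N^{-1/2}$, since their number is Poisson with mean of order $N^{\alpha/2}$. Third, all these jumps are sampled, since on $\{T\le N^{1/4}\}$ there are at most $N^{3/4}$ of them and each is missed with probability at most $\exp(-N^{1/4})$. Together these give $Y_N\le N^{-\alpha/6}$. As $\Delta_N$ is uniformly bounded and $Y_N$ is bounded in $L^2$, the right side of \eqref{remainder} is at most $CN^{1-\alpha/6}v_N+o(1)$. By \eqref{increment},
\begin{equation}\label{boot}
e_N^{1/2}\le\cM(F)^{1/2}+C(N^{1-\alpha/6}v_N)^{1/2}+o(1).
\end{equation}
Since $v_N$ is nonincreasing, it follows that
\[
v_N=\sum_{j\ge N}\frac{e_j}{j^2}\le\frac CN+CN^{-\alpha/6}v_N .
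\]
Hence $v_N=O(1/N)$, and substituting this in \eqref{boot} completes the proof.
\end{proof}

We can now identify the scaling limits. Let $\overline\nabla$ be the compact space of nonincreasing nonnegative sequences with sum at most one, under coordinatewise convergence.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, $\beta>0$, and suppose that $n^{2-\alpha}/m_n\to\rho\in[0,\infty]$.
\begin{enumerate}
\item[\rm(i)] If $\rho>0$, then in the augmented model
\[
\big(n^{-\alpha}K_n(n^2t),\,x_n(n^2t)\big)_{t\ge0}\ \stackrel{d}{\longrightarrow}\ \big(S_\rho(t),x_\rho(t)\big)_{t\ge0}
\]
in the Skorohod space of paths in $[0,\infty)\times\overline\nabla$. The limit is a stationary reversible Markov process with continuous paths, marginal law that of $(S,x)$, and Dirichlet form $\cE_\rho$.
\item[\rm(ii)] In the collapsed model the same convergence holds, with limit $(S_\infty,x_\infty)$.
\item[\rm(iii)] If $\rho=0$, then in the augmented model $(n^{-\alpha}K_n(n^\alpha m_nt))_{t\ge0}$ converges in finite-dimensional distributions to the stationary solution, with density $g$, of
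\begin{equation}\label{sde}
\d S_0(t)=\Big\{1+\frac{S_0(t)\,g'(S_0(t))}{g(S_0(t))}\Big\}\d t+\sqrt{2S_0(t)}\,\d B(t).
\end{equation}
If $m_n$ is bounded by a power of $n$, the convergence holds in the Skorohod space.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Convergence of the semigroups.} Let $\cE^n$ be the Dirichlet form of the rescaled model, that is $\cM_n+\rho_n\cR_n$ in (i), $\cM_n^\circ$ in (ii), and $\cM_n/\rho_n+\cR_n$ in (iii). In case (ii) put $\rho=\infty$. Extend all forms by $+\infty$ to $L^2(\Omega)$. Extend their semigroups $Q^n_t$ and $Q_t$ by zero on the orthogonal complements of the domains. By \citet[Theorem 2.4.1 and Corollary 2.6.1]{M94}, which allow closed forms that are not densely defined, $Q_t^n\to Q_t$ strongly for every $t>0$ provided that:
\begin{enumerate}
\item[(M1)] $\liminf\cE^n(f_n)\ge\cE_\rho(F)$ whenever $f_n\to F$ weakly;
\item[(M2)] for every $F$ there are $f_n\to F$ strongly with $\limsup\cE^n(f_n)\le\cE_\rho(F)$.
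\end{enumerate}
Along a subsequence on which $\cE^n(f_n)$ is bounded, so is $\cM_n(f_n)+\cR_n(f_n)$, using \eqref{compare} in case (ii). Moreover $\cR_n(f_n)\to0$ if $\rho=\infty$, and $\cM_n(f_n)\to0$ if $\rho=0$. Thus (M1) follows from Proposition \ref{lower}.

By a diagonal argument, it suffices to check (M2) on the dense subsets provided by Proposition \ref{domain}. For $0<\rho<\infty$ we use Proposition \ref{upper}(a). For $\rho=0$ we use the same result with $F=\phi(T)$, for which $\cM_n(\hat F_n)=0$. For $\rho=\infty$, in either model, we use Proposition \ref{upper}(b) and \eqref{compare}.

\emph{Finite-dimensional distributions.} The closure in $L^2$ of the domain of $\cE_\rho$ is $L^2(\sigma(J))$ if $\rho>0$, since the domain contains $\mathcal P$. It is $L^2(\sigma(S))$ if $\rho=0$. Take bounded continuous functions on $[0,\infty)\times\overline\nabla$, depending only on the first coordinate if $\rho=0$. Let $h_0,\ldots,h_r$ be their values at $(S,x)$, and $h_0^n,\ldots,h_r^n$ their values at $K_n/n^\alpha$ and the ranked version of $\hat x^{(n)}$. Then $h_j^n\to h_j$ boundedly in probability, and therefore
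\[
\E\big[h_0^nQ^n_{t_1}(h_1^n\cdots Q_{t_r}^nh_r^n)\big]\to\E\big[h_0Q_{t_1}(h_1\cdots Q_{t_r}h_r)\big].
\]
So the finite-dimensional distributions converge to those of the stationary Markov process with semigroup $Q_t$. By Proposition \ref{domain}(b), $\cE_0$ is the closure of $\int s\phi'(s)^2g(s)\d s$ on $C_c^\infty(0,\infty)$. This is the form of the diffusion with generator $g^{-1}(sg\phi')'$, that is \eqref{sde}, killed on leaving $(0,\infty)$. No killing occurs, because $Q_t1=1$.

\emph{Tightness.} Let $f$ be an observable that is changed by only one kind of update, and suppose that these occur at rate $r$ on the rescaled clock. For $p\ge2$, let $d$ be the $L^p$ norm of the change of $f$ in one such update from equilibrium. By reversibility, an increment of $f$ is half the difference between increments of the Dynkin martingales of the process and of its time reversal \citep{LZ88}. By the Burkholder--Rosenthal inequality, the $p$th moment of the supremum of either martingale on $[0,t]$ is at most $Cd^p\{(rt)^{p/2}+rt\}$. Hence
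\begin{equation}\label{LZ}
\Big\|\sup_{s\le t}|f(s)-f(0)|\Big\|_p\le Cd\,(\sqrt{rt}+1).
\end{equation}
If $d\to0$ and $d\sqrt r$ stays bounded for $p=4$, and $f(0)$ is tight, then \eqref{LZ} and stationarity give tightness with continuous limits.

In cases (i) and (ii), this applies with $r=n^2$ to each power sum of $x_n$, and these determine the topology of $\overline\nabla$. To treat $K_n$, let $S^{(j)}$ be $j^{-\alpha}$ times the mean number of clusters in a uniform subsample of $j\le n$ individuals. Thus $S^{(n)}=K_n/n^\alpha$. Refreshes do not affect $S^{(j)}$, and a replacement changes it by at most $j^{1-\alpha}/n$. So for fixed $j$ it is tight with continuous limits.

By exchangeability, $S^{(j)}$ is the conditional expectation of $K_j/j^\alpha$ given the cluster sizes of $\Pi_n$. Lemma \ref{moments} then gives $\|S^{(j')}-S^{(j)}\|_p\le Cj^{-\alpha/2}$ for $j\le j'\le\min(2j,n)$. Divide $[0,1]$ into $j^2$ equal intervals. By \eqref{LZ}, on each of them the oscillations of $S^{(j)}$ and $S^{(j')}$ have $L^p$ norm at most $Cj^{-\alpha}$. With $p=8/\alpha$ we obtain
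\[
\Big\|\sup_{t\le1}|S^{(j')}(t)-S^{(j)}(t)|\Big\|_p\le Cj^{2/p-\alpha/2}=Cj^{-\alpha/4}.
\]
Summing along $j,2j,4j,\ldots,n$ gives the same bound for $S^{(n)}-S^{(j)}$, uniformly in $n$. So $S^{(n)}$ is tight with continuous limits.

In case (iii), apply \eqref{LZ} to $\Lambda_n/n^\alpha$, with $r=n^\alpha$. A refresh leaves $K_n$ unchanged, so $d\le2n^{-\alpha}\|K_n-\Lambda_n\|_p\le Cn^{-\alpha/2}$. The expected number of updates in a unit of rescaled time is at most $2n^\alpha m_n$, and the state after each has the equilibrium law. Hence the supremum of $|K_n-\Lambda_n|/n^\alpha$ over that time has $p$th moment at most $Cn^\alpha m_nn^{-\alpha p/2}$. If $m_n$ grows polynomially, this tends to zero for large $p$.
\end{proof}

The two extreme regimes can be related to known processes. For $\rho=0$, the process $\tilde S(t)=S_0(\alpha t)$ solves
\[
\d\tilde S=\Big\{\Big(\frac\beta{\tilde S}\Big)^{1/\alpha}+\alpha\Big(1+\frac{\tilde Sg_0'(\tilde S)}{g_0(\tilde S)}\Big)\Big\}\d t+\sqrt{2\alpha\tilde S}\,\d B .
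\]
It has the same noise as \eqref{RS}, and the same singular drift with $\beta^{1/\alpha}$ in place of $\beta$. The additional term makes the law of the diversity invariant. For $\alpha=1/2$ this term is $1/2-\tilde S^2/4$.

For $\rho=\infty$, take $P\in\mathcal P$ and $V_i=\partial_{x_i}P$. Since $V_i=O(x_i)$, formula \eqref{ibp} remains valid for this field, first on $\cC$ and then on $\cW$ by density. For $F\in\cW_\infty$ it reads $\cE_\infty(F,P)=\E[F\delta V]$. So the generator of $x_\infty$ acts on $\mathcal P$ as
\[
\sum_{i,l}x_i(\delta_{il}-x_l)\partial_{x_i}\partial_{x_l}-\sum_i(\alpha+\theta x_i)\partial_{x_i},\qquad\theta=(\beta/S)^{1/\alpha}.
\]
This is the operator of \cite{P09}, with a parameter $\theta$ driven by the current diversity. The time scale $n^2$ in (ii) differs from the scale $n^{1+\alpha}$ of \eqref{RS} because the latter describes the approximating chain of \cite{RS16} rather than $K_n$ itself.

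\section{Comparison of the scaling limits}

It remains to show that the threshold is sharp. On $\mathcal P$ all the forms $\cE_\rho$, $0<\rho\le\infty$, coincide with the Wright--Fisher form, and $\mathcal P$ is dense in $L^2(\sigma(J))$. One might therefore expect the frequency processes $x_\rho$ to be the same. Since $S$ is a function of $x$, the next result shows that they are all different.

For $\phi\in L^2(g)$ with mean zero and $z\ge0$, define the discounted integrated autocovariance
\[
\tau_\rho(\phi,z)=\int_0^\infty e^{-zt}\,\E[\phi(S_\rho(0))\phi(S_\rho(t))]\,\d t\in[0,\infty].
\]

\begin{proposition}\label{distinct}
Let $0<\rho\le\infty$.
\begin{enumerate}
\item[\rm(a)] For every nonzero $\phi\in C_c^\infty(0,\infty)$,
\[
\lim_{t\downarrow0}\frac1t\,\E\big[\{\phi(S_\rho(t))-\phi(S_\rho(0))\}^2\big]=2\rho\,\E[S\phi'(S)^2].
\]
\item[\rm(b)] $S_\rho$ is not a Markov process.
\item[\rm(c)] Let $\phi\in L^2(g)$ be nonzero with mean zero. For $z>0$, $\tau_\rho(\phi,z)$ is strictly decreasing in $\rho\in(0,\infty]$. For $\rho<\infty$,
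\[
\tau_\rho(\phi,0)\ge\tau_\infty(\phi,0)+\frac1\rho\int_0^\infty\Big(\int_0^s\phi(y)g(y)\,\d y\Big)^2\frac{\d s}{s\,g(s)} .
\]
\end{enumerate}
Moreover, for an arbitrary sequence $m_n\ge1$, the process $n^{-\alpha}K_n(n^2\,\cdot)$ has the same limit in the augmented and in the collapsed model if and only if $m_n=o(n^{2-\alpha})$.
\end{proposition}

\begin{proof}
(a) By the spectral theorem the limit is $2\cE_\rho(\phi(S))$. This is infinite for $\rho=\infty$, because $\phi(S)\notin\cW_\infty$.

(b) Let $E_S$ denote conditional expectation given $S$. If $S_\rho$ were Markov, then $E_SQ_{2t}E_S=(E_SQ_tE_S)^2$. This gives $\|Q_tE_SF\|=\|E_SQ_tE_SF\|$ for all $F$, so $Q_t$ commutes with $E_S$. For $P\in\mathcal P$, the variable $E_SP$ would then belong to the domain of $\cE_\rho$ and satisfy $\cE_\rho(E_SP)=\cE_\rho(P,E_SP)$. The right side is zero, because $\cR(P)=0$ and $\cM(E_SP)=0$. Hence $\cR(E_SP)=0$, and $E_SP$ is constant by Proposition \ref{domain}(b). Thus $x$ would be independent of $S$, which is a nonconstant function of $x$.

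(c) Writing $\phi$ for $\phi(S)$, we have
\[
\tau_\rho(\phi,z)=\sup_F\big\{2\E[\phi F]-z\|F\|^2-\cE_\rho(F)\big\},
\]
which is nonincreasing in $\rho$. Suppose that $z>0$ and that it takes the same value at $\rho<\rho'$. The maximiser $F$ for $\rho'$ is then also the maximiser for $\rho$, and $\cR(F)=0$. So
\[
z\E[FG]+\cM(F,G)=\E[\phi G],\qquad G\in\cW .
\]
Taking $G\in\cW_0$ gives $\phi=zE_SF$. Taking $G=F$ then gives $z\|F\|^2+\cM(F)=z\|E_SF\|^2$, so $\cM(F)=0$. By Proposition \ref{domain}(b), $F$ is constant, and hence so is $\phi$. This is a contradiction.

For the inequality, restrict the supremum to $F=F_1+F_2$, where $F_1\in\cW_\infty$ and $F_2=\psi(S)$ with $\psi'\in C_c^\infty(0,\infty)$. Then $\cE_\rho(F)=\cM(F_1)+\rho\int s\psi'^2g\,\d s$, so the supremum splits into two parts. The first is $\tau_\infty(\phi,0)$. The second is the stated integral term, by integrating $\int\phi\psi g\,\d s$ by parts and optimising over $\psi'$.

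The sufficiency in the last assertion is contained in Theorem \ref{main}. If instead $m_n\ne o(n^{2-\alpha})$, then $\rho_n\to\rho<\infty$ along a subsequence. For $\rho>0$, the limit differs from $S_\infty$ by (a). For $\rho=0$, apply \eqref{LZ} to $\Lambda_n/n^\alpha$ with $r=\rho_nn^\alpha$. With Lemma \ref{moments}, this gives $n^{-\alpha}\{K_n(n^2t)-K_n(0)\}\to0$ in probability, whereas $S_\infty$ is not constant in time by (a).
\end{proof}

In practice the latent variable is refreshed on a fixed schedule. We conclude by showing that this changes neither the threshold nor the limits. Let $t_n=n^2$ if $\rho>0$ and $t_n=n^\alpha m_n$ if $\rho=0$, and put $\varepsilon_n=m_n/t_n$. In all cases $\varepsilon_n\to0$.

\begin{proposition}
Suppose that replacements occur at rate $1$ and that refreshes occur at the deterministic times $0,m_n,2m_n,\ldots$. Then the finite-dimensional convergence in parts {\rm(i)} and {\rm(iii)} of Theorem \ref{main} holds, with the same limits, for the model observed at the times $m_n\lfloor t/\varepsilon_n\rfloor$, $t\ge0$.
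\end{proposition}

\begin{proof}
Let $-A/m_n$ be the generator of the replacements on $H_n$, and let $R$ be the orthogonal projection onto $H_n^\circ$. With the notation of the proof of Theorem \ref{main},
\[
\varepsilon_n\cE^n(f)=\langle f,Af\rangle+\|f-Rf\|^2 .
\]
The cluster sizes at the refresh times form a Markov chain whose transition operator $Re^{-A}R$ is nonnegative and self-adjoint. Since $b^k-e^{-k(1-b)}\to0$ uniformly in $b\in[0,1]$ as $k\to\infty$, it suffices to verify (M1) and (M2) for
\[
\tilde\cE^n(f)=\varepsilon_n^{-1}\langle f,(1-e^{-A})f\rangle,\qquad f\in H_n^\circ .
\]
For $f\in H_n^\circ$, put $h=(1+A)^{-1}f$. From $1-e^{-a}\ge a/(1+a)$ we get
\[
\varepsilon_n\tilde\cE^n(f)\ge\langle h,Ah\rangle+\|f-h\|^2\ge\varepsilon_n\cE^n(h).
\]
In particular $\|f-h\|\to0$ when the energies are bounded, so (M1) is inherited from $\cE^n$.

For (M2), let $F$ be in the domain of $\cE_\rho$, and let $f_n\to F$ be the sequence constructed for $\cE^n$. Put $w_n=f_n-Rf_n$ and $z_n=(1-e^{-A})f_n$. Both have squared norm at most $\varepsilon_n\cE^n(f_n)$, so $Rf_n\to F$. From $1-e^{-a}\le\min(a,1)$ we get
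\[
\tilde\cE^n(Rf_n)\le\cE^n(f_n)-2\varepsilon_n^{-1}\langle w_n,z_n\rangle .
\]
By construction, $w_n=0$ if $\rho=\infty$ and $z_n=0$ if $\rho=0$. For $0<\rho<\infty$, the last term equals $-2\rho_n\cR_n(f_n,z_n)$. In this case $z_n\to0$ with $\cM_n(z_n)+\cR_n(z_n)$ bounded, and $\cR_n(f_n)\to\cR(F)$ by (M2) for $\cE^n$ and Proposition \ref{lower}. Applying that proposition to $f_n+\eta z_n$ gives $\liminf2\eta\,\cR_n(f_n,z_n)\ge-C\eta^2$ for every real $\eta$. Hence $\cR_n(f_n,z_n)\to0$, which proves (M2).
\end{proof}

\end{document}
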